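\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Rate of Forgetting of the Noise Free Kalman-Bucy Filter with Fluctuating Neutral Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Kalman-Bucy filter of a uniformly completely observable system without system noise forgets its initial condition, though not always exponentially fast. We find the rate for bounded random coefficients whose local growth rates obey an almost sure invariance principle, when $d\geq1$ Lyapunov exponents vanish and have non-degenerate fluctuations. For every such system the rate is $\exp(-t^{1/2+o(1)})$ almost surely. If $d=1$, the exponent follows a three-dimensional Bessel process. If $d\geq2$ and the fluctuations are isotropic, the $d$ slowest exponents follow the eigenvalues of a Brownian antisymmetric matrix of size $2d+1$; this is proved for cascades, and for almost every small perturbation of any such system in one fixed direction. We also show that the noise free filter departs from the optimal one after a time of order $\log^2(1/\epsilon)$ if a non-degenerate system noise of size $\epsilon$ is present. In the cases above we identify the limit law of that time.
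\end{abstract}

\keywords{Kalman-Bucy; Noise free; Zero Lyapunov exponent; Pitman transform; Small noise limit}

\maketitle

\section{Introduction}\label{S1}

An error in the initial condition of the Kalman-Bucy filter is carried to time $t$ by the fundamental matrix $\Psi_t$ of the filter. For uniformly observable and controllable systems, $\Psi_t$ decays exponentially \cite{BD}, and Bougerol \cite{Bou} proved a discrete time counterpart for stationary random coefficients. A system without noise is not controllable. For such systems, Ni and Zhang \cite{NZ} showed that uniform complete observability still forces $\Psi_t\to0$. Reddy, Apte and Vadlamani \cite{RAV} improved this to $\int_0^\infty\|\Psi_t\|^2dt<\infty$ and deduced almost sure stability of the filter. They point out that their method gives no exponential rate, and they assume one in their small noise analysis.

The obstruction is familiar in data assimilation. Neutral modes, that is, modes with zero Lyapunov exponent, make the convergence of the filter covariance subexponential \cite{Boc}. Recent work on stability under weak hypotheses, such as \cite{RQM,NP}, concerns constant coefficients. We have found no result that gives the rate when the neutral modes fluctuate, expanding over some periods and contracting over others. Our question is therefore the following. \emph{How fast does the noise free filter forget in that case, and for how long can it ignore a small system noise?}

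The scalar system $\dot x=a_tx$, with unit observation gain and variances, suggests what to expect. If $S(t)=\int_0^ta_sds$, then
\[
\Psi_t=e^{S(t)}\Big/\Big(1+\int_0^te^{2S(s)}ds\Big).
\]
For $a=0$ this is $1/(1+t)$. If $S$ resembles a Brownian motion, $-\log\Psi_t$ is close to $2\max_{s\leq t}S(s)-S(t)$, which resembles a three-dimensional Bessel process by Pitman's theorem \cite{Pit,MY}. In higher dimensions, neutral modes interact with each other and with the stable and unstable ones, through both the dynamics and the observations.

We work under uniform complete observability and an invariance principle for the local growth rates, with $d\geq1$ non-degenerately fluctuating neutral modes (Assumptions \ref{uco} and \ref{asip}). There are three results.
\begin{enumerate}
\item For every such system, $\|\Psi_t\|=\exp(-t^{1/2+o(1)})$ almost surely (Theorem \ref{order}).
\item For $d=1$ the Bessel law holds in every dimension, whatever the couplings and observations. For $d\geq2$ we treat cascades and generically perturbed systems. With isotropic fluctuations, their $d$ slowest rates repel each other like the eigenvalues of a random antisymmetric matrix (Theorem \ref{law}).
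\item Under a non-degenerate system noise of size $\epsilon$, the noise free filter stays near the optimal filter for a time of order $\log^2(1/\epsilon)$. In the cases of (2) this time has a limit law, whose Laplace transform we compute for $d=1$ (Theorem \ref{noise}).
\end{enumerate}
For the scalar system with $a=0$, the corresponding time is of order $\epsilon^{-2}$. Fluctuations thus make the filter forget much faster, and also make it fail much sooner.

We use the Hamiltonian form of the Riccati equation, as in \cite{Bou}. The link between triangular linear equations, Pitman transforms and Weyl chambers is due to Bougerol and Jeulin \cite{BJ} and to Biane, Bougerol and O'Connell \cite{BBO}, whose theorem identifies our limit process. Their Laplace argument needs couplings of one sign. What we add is the comparison of all singular values of $\Psi_t$ with those of the Hamiltonian flow, the removal of the hyperbolic modes, and the control of cancellations when the couplings are arbitrary. The effect of fluctuating exponents on the lifetime of a noise free description was modelled by a diffusion, in the context of shadowing, in \cite{SGY}. A $\log^2$ scale governed by Brownian crossings also occurs in the scalar spectral problem of \cite{KV}.

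Section \ref{S2} describes the model. Section \ref{S3} determines the order of the rate and Section \ref{S4} its law. Section \ref{S5} deals with small system noise.

\section{Problem Setup}\label{S2}

The signal $x_t\in\mathbb R^m$ and the observation $y_t$ satisfy
\[
dx_t=A_tx_tdt,\qquad dy_t=C_tx_tdt+R_t^{1/2}dW_t .
\]
The coefficients are measurable random processes. They are known to the observer and independent of $x_0$ and of all driving noises. Put $H_t=C_t^TR_t^{-1}C_t$. The Kalman-Bucy equations, with a fixed initial covariance $P>0$, are
\begin{equation}\label{KB}
dX_t=A_tX_tdt+P_tC_t^TR_t^{-1}(dy_t-C_tX_tdt),\qquad
\dot P_t=A_tP_t+P_tA_t^T-P_tH_tP_t .
\end{equation}
Let $\Phi_t$ and $\Psi_t$ be the fundamental matrices of $A_t$ and $A_t-P_tH_t$, equal to $I$ at time $0$. Differentiation verifies that
\begin{equation}\label{explicit}
P_t=\Phi_t\Sigma_t\Phi_t^T,\quad \Psi_t=\Phi_t\Sigma_tP^{-1},\quad\text{where}\quad
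\Sigma_t=(P^{-1}+G_t)^{-1},\quad G_t=\int_0^t\Phi_s^TH_s\Phi_sds .
\end{equation}
The letters $K$ and $c$ denote positive deterministic constants that may change from line to line. Estimates written with $O(\cdot)$ hold almost surely as $t\to\infty$, with possibly random constants.

\begin{asu}\label{uco}
The matrices $A_t,C_t,R_t,R_t^{-1}$ are bounded by $K$, and the system is uniformly completely observable: for some constant $\tau>0$,
\[
\Phi_t^{-T}(G_t-G_{t-\tau})\Phi_t^{-1}\geq cI\qquad\text{for all }t\geq\tau .
\]
\end{asu}

This gives $P_t^{-1}\geq cI$. Write $\langle u,v\rangle_t=u^T\Sigma_t^{-1}v$. The associated norm $|u|_t$ increases with $t$, and $\|\Phi_s\Sigma_s^{1/2}\|^2=\|P_s\|$. Hence
\begin{equation}\label{bounded}
\|P_t\|+\|\Psi_t\|\leq K,\qquad |\Phi_su|\leq K|u|_t\quad(0\leq s\leq t).
\end{equation}

\begin{remark}
The norm of $\Psi_t$ is the rate at which the filter mean forgets. Let $x_0\sim\mathcal N(\mu,P')$ with $P'>0$. Let $\hat X_t$ and $z_t$ be the conditional means of $x_t$ and $x_0$ given the observations up to time $t$. A form of the decomposition in \cite[Theorem 3.6]{RAV} is
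\[
\hat X_t-X_t=\Psi_t\big(z_t-P(P')^{-1}(z_t-\mu)-X_0\big).
\]
The martingale $z_t$ converges, so the difference is $O(\|\Psi_t\|)$. By the Borel-Cantelli lemma, for Lebesgue almost every $X_0$ the component of the bracket along the top right singular vector of $\Psi_t$ exceeds $t^{-2}$ in modulus for all large integers $t$. For those $X_0$, we have $\log|\hat X_t-X_t|=\log\|\Psi_t\|+O(\log t)$ along the integers.
\end{remark}

A time dependent orthogonal change of coordinates makes $A_t$ lower triangular and keeps it bounded (Perron's transformation, see \cite{DVV}). It changes neither Assumption \ref{uco} nor the singular values of $\Psi_t$. The diagonal entries of $A_t$ are then the local growth rates.

\begin{asu}\label{asip}
The matrix $A_t$ is lower triangular. There are constants $\lambda_1,\dots,\lambda_m$ and $\kappa\in(0,\frac12)$, and a centred Brownian motion $B$ in $\mathbb R^m$ with arbitrary covariance (possibly on an enlarged probability space), such that
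\[
S_i(t):=\int_0^t(A_s)_{ii}\,ds=\lambda_it+B_i(t)+O(t^\kappa).
\]
Exactly $d\geq1$ of the $\lambda_i$ vanish. The corresponding coordinates of $B$, listed in order as $b=(b_1,\dots,b_d)$, have a non-singular covariance.
\end{asu}

The $\lambda_i$ are the Lyapunov exponents of the signal. Invariance principles of this kind are known for many hyperbolic dynamical systems \cite{MN} and random matrix products \cite{CDM}. No statistical assumption is made on the off-diagonal entries of $A_t$ or on the observations. A neutral mode that does not fluctuate, such as the direction of an autonomous flow with speed bounded above and below, is excluded.

We write $s_1\geq s_2\geq\cdots$ for singular values, so that the $k$-th exterior power of a matrix has norm $s_1\cdots s_k$. The quantities to be studied are
\[
r_j(t)=-\log s_j(\Psi_t),\qquad \bar r(t)=r_1(t)+\dots+r_d(t).
\]

\section{Order of the rate for arbitrary couplings and observations}\label{S3}

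\subsection{The Hamiltonian flow and last passage values}

Consider the system $\dot x=A_tx$, $\dot p=H_tx-A_t^Tp$ on $\mathbb R^{2m}$. Its fundamental matrix is
\[
M_t=\begin{pmatrix}\Phi_t&0\\ \Phi_t^{-T}G_t&\Phi_t^{-T}\end{pmatrix}.
\]

\begin{lem}\label{ham}
For $k\leq m$, we have $\log\|\wedge^kM_t\|=r_m(t)+\dots+r_{m-k+1}(t)+O(1)$.
\end{lem}

\begin{proof}
Formula \eqref{explicit} gives the two identities
\begin{equation}\label{dec}
M_t\binom PI=\binom{P_t}I\Psi_t^{-T},\qquad
M_t=\binom{P_t}I\Psi_t^{-T}P^{-1}\begin{pmatrix}I-\Sigma_tP^{-1}&\Sigma_t\end{pmatrix}
+\begin{pmatrix}\Psi_t&-\Psi_tP\\0&0\end{pmatrix}.
\end{equation}
The first gives $s_j(\Psi_t^{-1})\leq Ks_j(M_t)$ for $j\leq m$. Since $P_t,\Sigma_t,\Psi_t$ are bounded, the second gives $s_j(M_t)\leq Ks_j(\Psi_t^{-1})+K$. The additive constant can be absorbed, because $s_j(\Psi_t^{-1})\geq\|\Psi_t\|^{-1}\geq c$.
\end{proof}

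For $f=(f_1,\dots,f_n)$, put $f^*=(f_1,\dots,f_n,-f_n,\dots,-f_1)$. In the coordinates
\begin{equation}\label{coord}
\big(x_1,\dots,x_m,\;p_m,-p_{m-1},\dots,(-1)^{m-1}p_1\big)
\end{equation}
the Hamiltonian system is lower triangular, and the integral of its diagonal is $S^*$. We next estimate the growth of triangular systems.

\begin{defn}
For $k$-element subsets $I=\{i_1<\dots<i_k\}$ and $J=\{j_1<\dots<j_k\}$ of $\{1,\dots,n\}$, write $I\preceq J$ if $i_q\leq j_q$ for all $q$. For a continuous path $f$ in $\mathbb R^n$, put $f_I=\sum_{i\in I}f_i$ and
\begin{equation}\label{D}
D_k(f;t)=\max\sum_{q=1}^l\big(f_{I_q}(t_q)-f_{I_q}(t_{q-1})\big),\qquad D_0=0 .
\end{equation}
The maximum is over all chains $I_1\preceq\dots\preceq I_l$ and times $0=t_0\leq\dots\leq t_l=t$.
\end{defn}

This is the usual last passage value of $k$ disjoint paths across $f_1,\dots,f_n$. After merging repeated sets we have $l\leq n^2$. In particular $D_k$ is Lipschitz in $f$ for the uniform norm, with a constant independent of $t$. Let $E_n$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere.

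\begin{lem}\label{tri}
Let $\mathcal A_t$ be a bounded lower triangular $n\times n$ matrix, with integrated diagonal $f$ and fundamental matrix $N_t$.
\begin{itemize}
\item[(i)] We have $\max_If_I(t)\leq\log\|\wedge^kN_t\|\leq D_k(f;t)+K\log(2+t)$, where $K$ depends only on $n$ and the bound on $\mathcal A$.
\item[(ii)] If $\mathcal A_t$ is bidiagonal with subdiagonal entries at least $c$, then $\log\|\wedge^kN_t\|=D_k(f;t)+O(\log t)$.
\item[(iii)] For any $\mathcal A$ and Lebesgue almost every $\theta$, the conclusion of (ii) holds for the system $\mathcal A_t+\theta E_n$.
\end{itemize}
\end{lem}

\begin{proof}
The matrix $\wedge^kN_t$ solves a linear equation whose coefficient matrix $\mathcal A^{[k]}$ has diagonal entries $\dot f_I$. Its off-diagonal entry $(J,I)$ is $\pm\mathcal A_{ji}$ if $J$ is obtained from $I$ by replacing $i$ with some $j>i$, and is zero otherwise. The sign is $+$ when $j=i+1$. Variation of constants gives the finite sum
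\begin{equation}\label{dyson}
(\wedge^kN_t)_{JI}=\sum_{I=I_1\prec\dots\prec I_l=J}\ \int_{0\leq t_1\leq\dots\leq t_{l-1}\leq t}
e^{\sum_q(f_{I_q}(t_q)-f_{I_q}(t_{q-1}))}\prod_{q=1}^{l-1}\mathcal A^{[k]}_{I_{q+1}I_q}(t_q)\,dt_q .
\end{equation}
This proves (i), the lower bound coming from $J=I$.

In (ii), all terms of \eqref{dyson} are non-negative. Take a maximiser of \eqref{D}. By inserting sets that are occupied for zero time, we may assume that each step raises one element by one. For $t\geq1$, contract the simplex of times towards the maximiser by the factor $1/t$. The image has volume $1/(l-1)!$, and on it the exponent is at least $D_k(f;t)-K$, because $f$ is Lipschitz. So some entry is at least $ce^{D_k(f;t)}$.

For (iii), each step of a chain raises the sum of the elements by at least one. The entry $(J,I)$ of the perturbed system is therefore a polynomial in $\theta$ of degree at most $g=\sum_{j\in J}j-\sum_{i\in I}i\leq n^2$. Its coefficient of $\theta^g$ is the same entry for the system $\operatorname{diag}(\dot f)+E_n$. For each integer $t$, choose $I,J$ as in (ii), so that this coefficient is at least $ce^{D_k(f;t)}$. The real $\theta$ within distance $t^{-2}$ of a root form a set of measure at most $2n^2t^{-2}$. Outside that set, the entry has modulus at least $ct^{-2n^2}e^{D_k(f;t)}$. The Borel-Cantelli lemma gives the claim along the integers. Both sides vary by a bounded amount over unit time intervals, which completes the proof.
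\end{proof}

The next lemma removes the stable and unstable modes.

\begin{lem}\label{reduce}
Let $f_i(t)=\ell_it+\beta_i(t)+O(t^\kappa)$, where $\beta$ is a centred Brownian motion in $\mathbb R^n$. Let $U=\{i:\ell_i>0\}$ and $Z=\{i:\ell_i=0\}$. For $0\leq j\leq|Z|$,
\[
D_{|U|+j}(f;t)=f_U(t)+D_j\big((\beta_i)_{i\in Z};t\big)+O(t^\kappa).
\]
\end{lem}

\begin{proof}
Gaussian tail bounds and the Borel-Cantelli lemma give $|\beta(v)-\beta(u)|=O(\sqrt{(1+v-u)\log t})$, uniformly in $0\leq u\leq v\leq t$. So for each $\gamma>0$, in the same range,
\begin{equation}\label{incr}
|f_i(v)-f_i(u)-\ell_i(v-u)|\leq\gamma(v-u)+O(t^\kappa).
\end{equation}
Call a set $I$ of size $|U|+j$ good if $U\subset I\subset U\cup Z$. The good sets are exactly those that maximise $\sum_{i\in I}\ell_i$. By \eqref{incr} with small $\gamma$, replacing a bad set by any good set in one term of \eqref{D} lowers that term by at most $O(t^\kappa)$.

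In a maximising chain, replace each bad set by the last good set before it, or by the first good set if none precedes it. If all sets are bad, use one fixed good set. The result is a chain of good sets, and the total loss is $O(t^\kappa)$.

Finally, $I\preceq J$ holds exactly when $|I\cap[1,i]|\geq|J\cap[1,i]|$ for all $i$. Hence removing $U$ identifies chains of good sets with chains of $j$-element subsets of $Z$. On $Z$ we may replace $f$ by $\beta$ at a cost $O(t^\kappa)$.
\end{proof}

For $f=S^*$ we have $|U|=m-d$ and $f_U=\Lambda:=\sum_i\operatorname{sgn}(\lambda_i)S_i$. Thus
\begin{equation}\label{red}
D_{m-d+j}(S^*;t)=\Lambda(t)+D_j(b^*;t)+O(t^\kappa),\qquad 0\leq j\leq d .
\end{equation}
Lemmas \ref{ham} and \ref{tri}(i) with $k=m-d$ now give, for every system,
\begin{equation}\label{fast}
r_{d+1}(t)+\dots+r_m(t)=\Lambda(t)+O(t^\kappa).
\end{equation}

\begin{lem}\label{det}
Under Assumptions \ref{uco} and \ref{asip},
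\[
\sum_{i=1}^d\Big(2\max_{s\leq t}b_i(s)-b_i(t)\Big)-O(t^\kappa)\leq\bar r(t)\leq D_d(b^*;t)+O(t^\kappa).
\]
\end{lem}

\begin{proof}
The upper bound follows from Lemmas \ref{ham} and \ref{tri}(i) with $k=m$, together with \eqref{red} and \eqref{fast}.

For the lower bound, let $t_i$ maximise $S_i$ on $[0,t]$. Let $Y$ be the matrix whose $i$-th row is the $i$-th row of $\Phi_{t_i}$. It is lower triangular with diagonal entries $e^{S_i(t_i)}$, and $|Yu|\leq K|u|_t$ by \eqref{bounded}. Hence $\det\Sigma_t^{-1}\geq c(\det Y)^2$. By \eqref{explicit},
\[
r_1(t)+\dots+r_m(t)=-\log\det\Psi_t\geq\sum_{i=1}^m\big(2S_i(t_i)-S_i(t)\big)-K .
\]
Each term is at least $|S_i(t)|$, so the terms with $\lambda_i\neq0$ sum to at least $\Lambda(t)$. Now subtract \eqref{fast}.
\end{proof}

\subsection{Stretched exponential forgetting}

We say that random variables $\xi_t$ are \emph{of order one} if $\liminf_t\mathbb P(1/a\leq\xi_t\leq a)\to1$ as $a\to\infty$. We need the following fact about Brownian motion.

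\begin{lem}\label{scale}
Let $\phi(g;t)$ be defined for continuous paths $g$ in $\mathbb R^d$ starting at $0$, and be continuous in $t$. Suppose that
\[
|\phi(g;t)-\phi(g';t)|\leq K\max_{[0,t]}|g-g'|,\qquad \phi(g;t)=\sqrt t\,\phi\big(g(t\,\cdot)/\sqrt t;1\big),
\]
and that $\phi(g;1)>0$ for some $g$. Put $\bar\phi(t)=\max_{s\leq t}\phi(b;s)$. Then $\bar\phi(t)/\sqrt t$ is of order one, and $\bar\phi(t)=t^{1/2+o(1)}$ almost surely.
\end{lem}

\begin{proof}
The law of $b$ has full support, so $\mathbb P(\phi(b;1)>2c)>0$ for some $c$. By scaling and Blumenthal's zero-one law, $\bar\phi(1)>0$ almost surely. The first claim follows, since $\bar\phi(t)/\sqrt t$ has the law of $\bar\phi(1)$.

The almost sure upper bound follows from the law of the iterated logarithm. For the lower bound, put $t_n=e^{n^2}$ and $b^n(s)=b(s\vee t_{n-1})-b(t_{n-1})$. Then $\sup|b-b^n|=o(\sqrt{t_n})$ almost surely. The events $\{\phi(b^n;t_n)>c\sqrt{t_n}\}$ are independent, and for large $n$ their probabilities are bounded below. By the Borel-Cantelli lemma, for all large $n$ one of them with index in $[n-\sqrt n,n]$ occurs. For $t_n\leq t<t_{n+1}$ this gives $\bar\phi(t)\geq\frac c2e^{(n-\sqrt n)^2/2}=t^{1/2-o(1)}$.
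\end{proof}

\begin{thm}\label{order}
Under Assumptions \ref{uco} and \ref{asip}, the variable $-t^{-1/2}\log\|\Psi_t\|$ is of order one, and
\[
\|\Psi_t\|=\exp\big(-t^{1/2+o(1)}\big)\qquad\mathbb P\text{-a.s.}
\]
\end{thm}

\begin{proof}
Lemma \ref{det} gives $r_1(t)\leq\bar r(t)/d\leq K\max_{[0,t]}|b|+O(t^\kappa)$, which is the required upper bound. For the lower bound, take
\[
\phi(g;s)=\sum_ig_i(s)-D_{d-1}(g;s).
\]
Lemma \ref{scale} applies, because $\phi(g;1)=1$ when $g_i(s)=s$ for all $i$. It is therefore enough to find a constant $\alpha>0$ such that
\begin{equation}\label{goal}
r_1(t)\geq\alpha\bar\phi(t)-O(t^\kappa).
\end{equation}
We do this by splitting $\mathbb R^m$ into two subspaces, depending on $t$, that are almost orthogonal for $\langle\cdot,\cdot\rangle_t$. Let $k$ be the number of indices with $\lambda_i\geq0$.

First, apply Lemma \ref{tri}(i) to $A_t$ and Lemma \ref{reduce} to $S$. Uniformly in $s\leq t$, they give
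\[
\log s_k(\Phi_s)=\log\|\wedge^k\Phi_s\|-\log\|\wedge^{k-1}\Phi_s\|\geq\phi(b;s)-O(t^\kappa).
\]
Choose $s$ to maximise $\phi(b;s)$, and let $V_+$ be the span of the top $k$ right singular vectors of $\Phi_s$. By \eqref{bounded},
\begin{equation}\label{plus}
|w|\leq\eta|w|_t\quad(w\in V_+),\qquad\eta=e^{-\bar\phi(t)+O(t^\kappa)}.
\end{equation}

Next, fix $\gamma>0$ with $\lambda_i+\gamma<0$ for every negative $\lambda_i$. The functions $z(s)=e^{\gamma s}\Phi_su$ solve a triangular system with integrated diagonal $S_i(s)+\gamma s$. By \eqref{incr}, the increments of $S_i(s)+\gamma s$ within $[0,t]$ are at most $O(t^\kappa)$ if $\lambda_i<0$, and at least $-O(t^\kappa)$ otherwise. Prescribe $z_i(0)$ freely when $\lambda_i<0$, and impose $z_i(t)=0$ otherwise. Solve for $z_1,\dots,z_m$ in turn, forwards in time in the first case and backwards in the second. Each step gives
\[
\max_{[0,t]}|z_i|\leq e^{O(t^\kappa)}\Big(|z(0)|+Kt\max_{j<i}\max_{[0,t]}|z_j|\Big).
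\]
The initial values of these solutions form a subspace $V_-$ of dimension $m-k$, and
\begin{equation}\label{minus}
|\Phi_su|\leq\Gamma e^{-\gamma s}|u|\quad(u\in V_-,\ s\leq t),\qquad 1\leq\Gamma=e^{O(t^\kappa)}.
\end{equation}

Let $a$ be a bound for $\|A_s\|$, and choose $\alpha\in(0,1]$ with $\alpha a\leq\gamma/2$. Put $\delta=\Gamma\eta^\alpha$. By Lemma \ref{scale}, $\delta\to0$ almost surely. For $w\in V_+$,
\[
|\Phi_sw|\leq\min(K,\eta e^{as})|w|_t\leq K\eta^\alpha e^{\gamma s/2}|w|_t .
\]
Insert this and \eqref{minus} in $\langle u,w\rangle_t=u^TP^{-1}w+\int_0^t(\Phi_su)^TH_s\Phi_sw\,ds$. For large $t$ we obtain
\[
|\langle u,w\rangle_t|\leq K\delta|u|_t|w|_t\qquad(u\in V_-,\ w\in V_+).
\]
In particular $\mathbb R^m=V_-\oplus V_+$ and $|u|_t\leq2|u+w|_t$.

Finally, take a unit vector $v$ and write $\Sigma_tv=u+w$ in this decomposition. Since $|\Sigma_tv|_t^2\leq\|P\|$, we have $|u|_t\leq K$. Also
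\[
|w|_t^2=v^Tw-\langle u,w\rangle_t\leq(\eta+K\delta)|w|_t ,
\]
so $|w|_t\leq K\delta$. By \eqref{bounded} and \eqref{minus},
\[
|\Psi_tPv|=|\Phi_t(u+w)|\leq K\Gamma e^{-\gamma t}+K\delta .
\]
As $\bar\phi(t)=o(t)$, this proves \eqref{goal}.
\end{proof}

\section{Law of the rate of forgetting}\label{S4}

Let $e_1,\dots,e_m$ be the standard basis. We consider three classes of systems.
\begin{itemize}
\item[(a)] \emph{One neutral mode:} $d=1$.
\item[(b)] \emph{Cascades:} $A_t$ is bidiagonal with subdiagonal entries at least $c$, and $H_t=h_te_me_m^T$ with $h_t\geq c$.
\item[(c)] \emph{Generically perturbed systems:} $A_t=A^0_t+\theta E_m$ and $H_t=H^0_t+\theta e_me_m^T$. Here $A^0_t$ is any bounded lower triangular process and $H^0_t\geq0$ is any bounded process. Statements about this class hold for all $\theta>0$ outside a deterministic Lebesgue null set, which depends on the law of $(A^0,H^0)$.
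\end{itemize}
The perturbation in (c) does not change the local growth rates. If $(A^0,H^0)$ satisfies Assumption \ref{uco}, then so does $(A,H)$ for small $\theta$, since the matrix in that assumption changes by at most $K\theta$.

Let $\rho=(\rho_1,\dots,\rho_d)$ be standard Brownian motion started at the origin and conditioned, in Doob's sense, to stay in $\{0<x_1<\dots<x_d\}$. The density of $\rho(1)$ on this chamber is proportional to
\begin{equation}\label{density}
\prod_{i<j}(x_j^2-x_i^2)^2\prod_ix_i^2e^{-x_i^2/2}.
\end{equation}
Equivalently, $\pm\mathrm i\rho_j$ are the non-zero eigenvalues of a real antisymmetric matrix of size $2d+1$ with independent standard Brownian motions above the diagonal \cite{BJ}. For $d=1$, $\rho$ is the three-dimensional Bessel process.

\begin{thm}\label{law}
Let Assumptions \ref{uco} and \ref{asip} hold, and let the system be in class (a), (b) or (c). Then, almost surely,
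\begin{equation}\label{pathwise}
r_{d+1-j}(t)=D_j(b^*;t)-D_{j-1}(b^*;t)+O(t^\kappa),\qquad j=1,\dots,d .
\end{equation}
Suppose also that $b(1)$ has covariance $\sigma^2I$, which is automatic for $d=1$. Then there is a copy of $\rho$, determined by $b$ alone, such that almost surely
\[
s_j(\Psi_t)=\exp\big(-\sigma\rho_j(t)+O(t^\kappa)\big),\qquad j=1,\dots,d .
\]
In particular, $(r_1(t),\dots,r_d(t))/(\sigma\sqrt t)$ converges in law to the density \eqref{density}.
\end{thm}

\begin{remark}
Within these classes, the leading term does not depend on the initial covariance, the observations, the couplings or the non-zero exponents. For $d\geq2$ some restriction is necessary. If $m=d$, $A_t$ is diagonal and $H_t=P=I$, then the filter splits into scalar filters. In the isotropic case the $r_j$ then follow the ordered values of independent Bessel processes, which do not have the density \eqref{density}.
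\end{remark}

\begin{remark}
For $d=1$, the law of the iterated logarithm and the Dvoretzky-Erd\H os test \cite{DE} transfer to the filter. Almost surely, $\limsup r_1(t)/\sqrt{2t\log\log t}=\sigma$, and the bound $\|\Psi_t\|\leq\exp(-\sqrt t/\log^at)$ holds for all large $t$ exactly when $a>1$.
\end{remark}

\begin{remark}
An example in class (b) is the chain $\dot x_1=a_1(t)x_1$, $\dot x_i=a_i(t)x_i+x_{i-1}$, observed through $dy=x_mdt+dW$. Let the $a_i$ be independent and switch between $\pm1$ at unit rate. Then $d=m$ and $\sigma=1$. A solution with $x_m=0$ on an interval vanishes identically, so weak-$*$ compactness of the bounded gains gives Assumption \ref{uco}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{law}]
In class (a), we have $D_1(b^*;t)=2\max_{s\leq t}b(s)-b(t)$. The two bounds of Lemma \ref{det} then agree, and give \eqref{pathwise}.

In the coordinates \eqref{coord},
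\[
\begin{pmatrix}E_m&0\\e_me_m^T&-E_m^T\end{pmatrix}\quad\text{becomes}\quad E_{2m}.
\]
In the same way, the Hamiltonian system of a cascade becomes bidiagonal with subdiagonal entries at least $c$. So Lemma \ref{tri}(ii) applies in class (b). Lemma \ref{tri}(iii) applies in class (c), where Fubini's theorem makes the exceptional set of $\theta$ deterministic. In both cases,
\[
\log\|\wedge^kM_t\|=D_k(S^*;t)+O(\log t).
\]
Take $k=m-d+j$ and $k=m-d+j-1$, and subtract. Lemma \ref{ham} and \eqref{red} give \eqref{pathwise}.

It remains to identify the law. The Pitman transform of a simple root $\alpha$ is
\[
\mathcal P_\alpha g(t)=g(t)-\min_{s\leq t}\alpha^\vee(g(s))\,\alpha .
\]
We use three known facts.
\begin{itemize}
\item For a Weyl group, the composition $\mathcal P$ of these transforms along a reduced word of the longest element does not depend on the word \cite[Section 2.7]{BBO}.
\item The map $\mathcal P$ sends standard Brownian motion to Brownian motion conditioned to stay in the Weyl chamber \cite[Section 5]{BBO}.
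\item For the symmetric group, with simple roots $e_i-e_{i+1}$, the first $k$ coordinates of $\mathcal P(f_n,\dots,f_1)(t)$ sum to $D_k(f;t)$. This is Greene's formula for paths, see \cite[Theorem 3.12]{BBO} and \cite[Section 4]{DOV}.
\end{itemize}
Let $\mathcal P_1,\dots,\mathcal P_{2d-1}$ be the transforms for the symmetric group on $2d$ letters. Let $\mathcal Q_1,\dots,\mathcal Q_d$ be those for the signed permutations of $\mathbb R^d$, with simple roots $e_1-e_2,\dots,e_{d-1}-e_d,e_d$. The definition gives
\[
\mathcal P_i\mathcal P_{2d-i}(g^*)=(\mathcal Q_ig)^*\quad(i<d),\qquad\mathcal P_d(g^*)=(\mathcal Q_dg)^* .
\]
The longest signed permutation is $-I$. It has the reduced word $1\,2\cdots d$ repeated $d$ times. Replacing each letter $i<d$ by the pair $i,2d-i$ produces a word for the order reversing permutation of $2d$ letters. This word has length $d(2d-1)=\binom{2d}2$, so it is reduced. Hence the full transforms satisfy $\mathcal P(g^*)=(\mathcal Qg)^*$.

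Reversing the coordinates of $b^*$ gives $(-b)^*$. Therefore $D_j(b^*;t)-D_{j-1}(b^*;t)$ is the $j$-th coordinate of $\mathcal Q(-b)(t)$. When $b/\sigma$ is standard, $\mathcal Q(-b)/\sigma$ is Brownian motion conditioned to stay in $\{x_1>\dots>x_d>0\}$. Listing its coordinates in increasing order gives $\rho$.
\end{proof}

\section{Small noise analysis}\label{S5}

Suppose now that the true signal and observation satisfy
\[
dx^\epsilon_t=A_tx^\epsilon_tdt+\epsilon F_tdW'_t,\qquad dy^\epsilon_t=C_tx^\epsilon_tdt+R_t^{1/2}dW_t,\qquad x_0^\epsilon\sim\mathcal N(\mu,P),
\]
where $0<\epsilon<1$ and $x^\epsilon_0,W,W'$ are independent. Let $\hat x^\epsilon_t$ be the optimal filter mean and $Q^\epsilon_t$ its covariance. As in \cite[Section 5]{RAV}, let $\hat x^0_t$ be the noise free filter \eqref{KB}, started from $(\mu,P)$ and driven by $y^\epsilon$. The comparison of these two filters in \cite{RAV} assumes exponential stability, which fails here by Theorem \ref{order}. Define
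\[
T_\epsilon=\inf\{t:|\hat x^\epsilon_t-\hat x^0_t|\geq1\},\qquad
\psi(t)=D_d\big((b^*,0);t\big)-D_d(b^*;t),
\]
where $(b^*,0)$ is the path $b^*$ with a zero coordinate appended.

\begin{thm}\label{noise}
Let Assumptions \ref{uco} and \ref{asip} hold, and let $cI\leq F_tF_t^T\leq KI$. As $\epsilon\to0$:
\begin{itemize}
\item[(i)] The variable $T_\epsilon/\log^2(1/\epsilon)$ is of order one.
\item[(ii)] In classes (a), (b) and (c), it converges in law to $(\max_{t\leq1}\psi(t))^{-2}$.
\item[(iii)] If $d=1$ and $b(1)$ has variance $\sigma^2$, then $\sigma^2T_\epsilon/\log^2(1/\epsilon)$ converges in law to a variable $\zeta$ with
\[
\mathbb E\,e^{-u\zeta}=\frac1{\cosh^2\sqrt{2u}},\qquad u\geq0 .
\]
\end{itemize}
\end{thm}

\begin{proof}
Write $L=\log(1/\epsilon)$ and $\Psi(t,s)=\Psi_t\Psi_s^{-1}$, and put
\[
\chi(t)=\max_{0\leq u\leq v\leq t}\log\|\Psi(v,u)\| .
\]

\emph{Reduction to $\chi$.} Let $\mathbb P'$ and $\mathbb E'$ denote conditioning on the coefficients. Put $\xi=\hat x^\epsilon-\hat x^0$, $\Delta_t=Q^\epsilon_t-P_t$ and $\mathcal B_t=A_t-P_tH_t$. If $\nu$ is the innovation process of the optimal filter, then
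\[
d\xi=\mathcal B\xi\,dt+\Delta C^TR^{-1}d\nu,\qquad
\dot\Delta=\mathcal B\Delta+\Delta\mathcal B^T-\Delta H\Delta+\epsilon^2FF^T .
\]
Under $\mathbb P'$, the process $\xi$ is centred Gaussian. Its covariance satisfies $\dot\Xi=\mathcal B\Xi+\Xi\mathcal B^T+\Delta H\Delta$. Adding the two matrix equations gives
\begin{equation}\label{cov}
\Xi_t+\Delta_t=\epsilon^2\int_0^t\Psi(t,s)F_sF_s^T\Psi(t,s)^Tds .
\end{equation}
The comparison theorem for Riccati equations gives $\Delta_t\geq0$. Also $Q_t^\epsilon\leq KI$. This is clear for $t\leq\tau$. For $t\geq\tau$, the least squares estimate of $x^\epsilon_t$ from the observations on $[t-\tau,t]$ has bounded mean square error by Assumption \ref{uco}, and the optimal filter does at least as well.

By \eqref{cov}, both $\|\Xi_s\|$ and $\|\Delta_s\|^2$ are at most $K\epsilon^2te^{2\chi(t)}$ for $s\leq t$. Integrate the equation for $\xi$, and use the Cauchy-Schwarz and Doob inequalities. This gives
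\begin{equation}\label{early}
\mathbb P'(T_\epsilon\leq t)\leq\mathbb E'\max_{s\leq t}|\xi_s|^2\leq K(1+t)^3e^{2(\chi(t)-L)} .
\end{equation}
Conversely, let $(u,v)$ attain the maximum defining $\chi(t)$, and suppose that $\chi(t)-L$ exceeds a large constant. Then $v\geq1$. Since $\mathcal B$ is bounded, $\|\Psi(v,s)\|\geq ce^{\chi(t)}$ for $|s-u|\leq1$. So \eqref{cov} gives $\|\Xi_v\|\geq ce^{2(\chi(t)-L)}$, and therefore
\begin{equation}\label{late}
\mathbb P'(T_\epsilon>t)\leq\mathbb P'(|\xi_v|<1)\leq Ke^{L-\chi(t)} .
\end{equation}
After enlarging $K$, this bound is trivial when $\chi(t)-L$ is below that constant.

For fixed $a,\eta>0$, the bounds \eqref{early} and \eqref{late} yield
\[
\mathbb P\big(\chi(aL^2)>(1+\eta)L\big)-o(1)\leq\mathbb P(T_\epsilon\leq aL^2)\leq\mathbb P\big(\chi(aL^2)\geq(1-\eta)L\big)+o(1).
\]
So (i) follows if $\chi(t)/\sqrt t$ is of order one. By Brownian scaling, (ii) then follows from
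\begin{equation}\label{chi}
\chi(t)=\max_{s\leq t}\psi(s)+O(t^\kappa).
\end{equation}

\emph{Upper bound for $\chi$.} Let $w$ be a bounded measurable function with values in $\mathbb R^m$. Append to the Hamiltonian system a last coordinate with derivative $w(t)^Tp$. The enlarged system is triangular with integrated diagonal $(S^*,0)$. Its fundamental matrix is
\[
\tilde M_t=\begin{pmatrix}M_t&0\\ \ell_t&1\end{pmatrix},\qquad
\ell_t=\int_0^tw(s)^T\begin{pmatrix}0&I\end{pmatrix}M_s\,ds .
\]
By \eqref{dec}, the rows of $\tilde M_t(P\ \ I\ \ 0)^T$ include the rows of $\Psi_t^{-T}$ and the row $\int_0^tw(s)^T\Psi_s^{-T}ds$. Cramer's rule gives
\[
\Big|\int_0^t\Psi(t,s)w(s)\,ds\Big|\leq K\det\Psi_t\,\|\wedge^m\tilde M_t\| .
\]
For $t\geq1$, the supremum of the left side over $|w|\leq1$ is at least $c\max_{s\leq t}\|\Psi(t,s)\|$, again because $\mathcal B$ is bounded. Lemma \ref{tri}(i) is uniform in such $w$. Together with Lemma \ref{reduce} and \eqref{fast}, it gives for every system
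\begin{equation}\label{chiup}
\max_{s\leq t}\log\|\Psi(t,s)\|\leq D_d\big((b^*,0);t\big)-\bar r(t)+O(t^\kappa).
\end{equation}
Since $\bar r\geq-K$, it follows that $\chi(t)\leq K\max_{[0,t]}|b|+O(t^\kappa)$. In the three classes, $\bar r(t)=D_d(b^*;t)+O(t^\kappa)$ by Theorem \ref{law}. There \eqref{chiup} gives the upper bound in \eqref{chi}.

\emph{Lower bound for every system.} From $\|\wedge^d\Psi_t\|\leq\|\Psi(t,s)\|^d\|\wedge^d\Psi_s\|$ we get
\begin{equation}\label{ratio}
d\log\|\Psi(t,s)\|\geq\bar r(s)-\bar r(t).
\end{equation}
Take $s=t/2$ and use Lemma \ref{det}. This shows that $d\,\chi(t)\geq\bar\phi(t)-O(t^\kappa)$ for the functional
\[
\phi(g;t)=-\sum_ig_i(t/2)-D_d(g^*;t).
\]
Let $g_i(s)=|s-\frac12|-\frac12$ for all $i$. Each of the $d$ paths in $D_d(g^*;1)$ collects $2g_1(s)\leq0$, where $s$ is the time at which it leaves the first $d$ coordinates. So $\phi(g;1)\geq d/2$, and Lemma \ref{scale} applies. This completes the proof of (i).

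For $d=1$, we have $\psi(t)=\max_{s\leq t}D_1(b^*;s)-D_1(b^*;t)$. Hence \eqref{ratio} also gives the lower bound in \eqref{chi} in class (a).

\emph{Lower bound in classes (b) and (c).} Choose $w=(-1)^{m-1}e_1$ in class (b), and $w=(-1)^{m-1}\theta e_1$ in class (c). Lemma \ref{tri}(ii) or (iii) then applies in dimension $2m+1$. With Lemma \ref{reduce}, it gives
\begin{equation}\label{gap}
\log\|\wedge^m\tilde M_t\|-\log\|\wedge^mM_t\|=\psi(t)+O(t^\kappa).
\end{equation}
From \eqref{dec} and $\dot\Sigma_t=-P\Psi_t^TH_t\Psi_tP$,
\[
\begin{pmatrix}0&I\end{pmatrix}M_s=\Psi(t,s)^T\begin{pmatrix}0&I\end{pmatrix}M_t
+\int_s^t\Psi(u,s)^TH_u\Psi_u\,du\,\begin{pmatrix}-I&P\end{pmatrix}.
\]
Thus $\ell_t=\ell'M_t+\ell''$ with $|\ell'|+|\ell''|\leq Kt^2e^{\chi(t)}$ for $t\geq1$. The minors of $\tilde M_t$ that use its last row are linear in that row. Consequently
\[
\|\wedge^m\tilde M_t\|\leq Kt^2e^{\chi(t)}\big(\|\wedge^mM_t\|+\|\wedge^{m-1}M_t\|\big)\leq Kt^2e^{\chi(t)}\|\wedge^mM_t\| ,
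\]
where the last step uses $s_m(M_t)\geq c$, from the proof of Lemma \ref{ham}. By \eqref{gap}, $\chi(t)\geq\psi(t)-O(t^\kappa)$. Since $\chi$ is non-decreasing, this proves \eqref{chi}, and hence (ii).

\emph{The law for $d=1$.} Put $\beta=b/\sigma$, $\bar\beta(t)=\max_{s\leq t}\beta(s)$ and $\rho=2\bar\beta-\beta$. By (ii) and scaling, $\zeta$ has the law of the first time $t$ at which $\rho(s)-\rho(t)\geq1$ for some $s\leq t$.

This inequality implies $\beta(t)-\beta(s)\geq1$. It also implies $\bar\beta(s)-\beta(s)\geq1$, because $\rho(t)\geq\bar\beta(s)$. Conversely, suppose that both of these hold, and let $t'\leq t$ be the first time after $s$ at which $\beta$ equals $\beta(s)+1$. Then $\bar\beta(t')=\bar\beta(s)$, so $\rho(s)-\rho(t')=1$.

Thus $\zeta$ is the time needed for $\beta$ to fall one unit below its running maximum and then to rise one unit above its subsequent running minimum. By the strong Markov property and L\'evy's theorem, the two durations are independent, and each has the law of the exit time of Brownian motion from $[-1,1]$. The Laplace transform of that exit time is $1/\cosh\sqrt{2u}$, which proves (iii).
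\end{proof}

\end{document}
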